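# The number of ordered regions visited by Weiszfeld-type descent for the convex ordered median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies methods for the convex ordered median problem with $\ell_p$-norms, $1\le p\le 2$, that follow Weiszfeld directions and keep each step in one ordered region, as proposed by Espejo, Rodríguez-Chía and Valero. We first show that their scheme, as published, need not converge to an optimal solution. We then construct instances with $M\ge 32n$ weighted demand points in $\mathbb R^n$, $n\ge2$, on which no stepsize rule makes such a method fast. Started at the origin, it must visit $\lfloor M/(16n)\rfloor^{2n}$ ordered regions before it comes within a factor $1+1/(3n)$ of the optimal value. This number of regions is of order $M^4$ in the plane, and it is best possible up to a constant factor in every fixed dimension.

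*Keywords:* Continuous location; Ordered median problem; Weiszfeld algorithm; Ordered regions; Lower bounds

## 1. Introduction

The ordered median function sorts the weighted distances from a facility to its clients and multiplies each one by a coefficient attached to its rank. It places the median, center and $k$-centrum criteria in a single model [1,2]. Its basic geometric objects are the ordered regions, on each of which the ranking is fixed and the objective is an ordinary sum of distances. It is therefore natural to solve the problem by walking from one region to the next.

For polyhedral gauges this was done in [3], by solving linear programs on the successive domains of linearity. For $\ell_p$-norms with $p\in[1,2]$, Espejo, Rodríguez-Chía and Valero [4] used the Weiszfeld iteration [5] with the hyperbolic approximation [6]. They observed that a full Weiszfeld step can increase the objective when it leaves the current region, and they shortened the steps so that consecutive iterates share a region. Later, Blanco, Puerto and El Haj Ben Ali [7] showed by conic programming that, for rational $p$, the convex problem can be solved to any prescribed accuracy in polynomial time.

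The closest complexity result on such walks that we know is due to Černý, Hladík and Rada [8]. They treat ordered sums of affine functions, bound the iterations of their method by the total number of regions, and ask whether this can be improved. They also give an example that is unfavorable to a version of gradient descent. We know of no lower bound on the number of regions that Weiszfeld steps must traverse. There are $O(M^4)$ regions in the plane but only $O(M^2)$ bisectors, so one might expect a descent path for a convex function to meet a small fraction of the regions.

We show that this expectation is wrong. The results are the following.

* The scheme of [4] never leaves its initial region if it starts sufficiently far from the bisectors. Its convergence theorem fails even on the running example of that paper.
* Changing the stepsizes cannot make the approach efficient in the worst case. On suitable weighted instances with $\lambda=(1,\dots,M)$, every method that follows Weiszfeld or subgradient directions from the origin, and keeps each step in one region, needs $\Omega(M^{2n})$ regions to approach the optimum in fixed dimension $n$. This matches the total number of regions. For $M=32n$ the bound is exponential. A version of it holds when each step may cross $K$ bisectors.
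* For $p=2$, a path of $O(M^2)$ steps confined to regions always exists. The additional cost is thus caused by the directions.

The construction is in the tradition of the Klee–Minty cube [9] and of deformed products [10], where each new coordinate multiplies the length of a path. The same principle appears in lower bounds for regularization paths [11,12] and in Nesterov's nonconvex Chebyshev–Rosenbrock functions [13]. Here the oscillation has to be produced by a convex ordered sum of distances. Each coordinate must contribute a factor of order $M^2$, and the path must survive any choice of stepsizes and subgradients.

Section 2 describes the model and the class of methods, and Section 3 examines the published scheme. The instance is built in Section 4. Section 5 proves the lower bound and its sharpness, and Section 6 discusses its scope. An elementary estimate is deferred to Appendix A.

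## 2. The model

Let $a_1,\dots,a_M\in\mathbb R^n$ be demand points with weights $\omega_i>0$, and let $0<\lambda_1<\dots<\lambda_M$. For $p\in[1,2]$ and $\varepsilon\in[0,1]$, put

$$\varphi(y)=\Big(\sum_{j=1}^n (y_j^2+\varepsilon^2)^{p/2}\Big)^{1/p},\qquad d_i(x)=\omega_i\,\varphi(x-a_i).$$

A permutation $\beta$ of $\{1,\dots,M\}$ defines an ordered region and a function,

$$O_\beta=\{x: d_{\beta_1}(x)\le\dots\le d_{\beta_M}(x)\},\qquad F_\beta(x)=\sum_{r=1}^M\lambda_r d_{\beta_r}(x).$$

The problem is

$$\min_{x\in\mathbb R^n}F_\varepsilon(x),\qquad F_\varepsilon(x)=\max_\beta F_\beta(x). \tag{1}$$

The case $\varepsilon=0$ is the convex ordered median problem, and $\varepsilon>0$ gives its hyperbolic approximation. By the rearrangement inequality, $\beta$ attains the maximum exactly when $x\in O_\beta$. Hence, wherever all the $d_i$ are differentiable (see [14]),

$$\partial F_\varepsilon(x)=\operatorname{co}\{\nabla F_\beta(x):x\in O_\beta\}. \tag{2}$$

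The Weiszfeld iteration for $F_\beta$ divides the $j$th partial derivative by

$$C_{\beta j}(x)=\sum_{r=1}^M\lambda_r\omega_{\beta_r}\,\varphi(x-a_{\beta_r})^{1-p}\big((x_j-a_{\beta_r j})^2+\varepsilon^2\big)^{(p-2)/2}.$$

A *Weiszfeld matrix* at $x$ is a diagonal matrix with entries $(\sum_\beta\alpha_\beta C_{\beta j}(x))^{-1}$, whenever these are defined. Here the $\alpha_\beta$ are convex coefficients on $\{\beta:x\in O_\beta\}$.

**Definition 2.1.** Let $\operatorname{inv}(x,y)$ be the number of pairs $\{i,j\}$ such that
$$(d_i(x)-d_j(x))(d_i(y)-d_j(y))<0.$$
A sequence or curve *visits $N$ ordered regions* if it contains $N$ points, no two of which lie in a common ordered region.

We have $\operatorname{inv}(x,y)=0$ if and only if $x$ and $y$ share an ordered region. To find that region, sort the numbers $d_i(x)+d_i(y)$.

**Definition 2.2.** Let $K\ge0$ and $\kappa\ge2$ be integers. A finite or infinite sequence $\{x^q\}$ is a *$(K,\kappa)$-sequence* if

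$$x^{q+1}=x^q-t_qP_qg^q+\xi^q,\qquad \operatorname{inv}(x^q,x^{q+1})\le K,\qquad \sum_q\|\xi^q\|_\infty\le1, \tag{3}$$

where $t_q\ge0$, $g^q\in\partial F_\varepsilon(x^q)$, and $P_q$ is either a Weiszfeld matrix at $x^q$ or any diagonal matrix with entries in $[1,\kappa]$.

All these choices may be made with full knowledge of the instance, and the objective is not required to decrease.

**Remark 2.1.** The moves in [4, Section 4] have the form (3) with $K=0$ and $\xi^q=0$, including the moves between two points of a bisector. The one exception is a short displacement, of unspecified length, used where several bisectors meet. The term $\xi^q$ covers it when these lengths have sum at most 1.

## 3. The published scheme

In this section $n=2$ and $\varepsilon>0$. Put $\delta=2^{1/p}\varepsilon^{1/2}$ and, for a fixed $\beta$,

$$\Gamma_r(x)=\frac{d_{\beta_{r+1}}(x)-d_{\beta_r}(x)}{\omega_{\beta_{r+1}}+\omega_{\beta_r}}-\delta,\qquad r=1,\dots,M-1.$$

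Condition (6) of [4] states that all $\Gamma_r(x^q)$ are positive. When it holds, formula (7) of that paper makes a step with

$$\|x^{q+1}-x^q\|_p\le\min_r\Gamma_r(x^q). \tag{4}$$

**Theorem 3.1.** *If $\Gamma_r(x^0)>0$ for all $r$, then the iterates of the scheme of [4] satisfy $\Gamma_r(x^q)>0$ for all $r$ and $q$. In particular, they never leave $O_\beta$.*

**Proof.** The function $h(u)=(u^2+\varepsilon^2)^{1/2}$ satisfies $|h(u)-h(v)|<|u-v|$ for $u\ne v$. By the triangle inequality,
$$|\varphi(x-a)-\varphi(y-a)|<\|x-y\|_p\qquad\text{for }x\ne y.$$
Therefore $|\Gamma_r(x)-\Gamma_r(y)|<\|x-y\|_p$. If all $\Gamma_r(x^q)$ are positive and $x^{q+1}\ne x^q$, then (4) gives $\Gamma_r(x^{q+1})>0$. Induction completes the proof. □

Any starting point with pairwise distinct weighted $\ell_p$ distances satisfies the hypothesis for all small $\varepsilon$.

**Example 3.1.** Take the data of [4, Example 4.1]: $a_1=(4,1)$, $a_2=(1,0)$, unit weights, $\lambda=(1,2)$, $p=1.5$, $\varepsilon=0.001$ and $x^0=(2.8,0.4)$. Then $d_1(x^0)<1.48$, $d_2(x^0)>1.92$ and $0.05<\delta<0.051$, so $\Gamma_1(x^0)>0$.

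By symmetry and strict convexity, the optimal solution is the midpoint $x^*=(2.5,0.5)$, where $\Gamma_1=-\delta$. Thus $\|x^q-x^*\|_p>0.05$ for every $q$. This contradicts [4, Theorem 5.1], whose additional hypothesis concerns only iterates on bisectors.

**Example 3.2.** Let $a_1=(0,0)$, $a_2=(4,0)$, $a_3=(10,0)$, $\omega=(1,1,w)$ with $w\ge1$, $\lambda=(1,2,3)$ and $\varepsilon\le0.001$. Theorem 3.1 applies to $x^0=a_1$, so $x_1^q<2$ for all $q$. Hence $F_0(x^q)\ge24w$, whereas $F_0(a_3)=42$. The relative error can be arbitrarily large.

This is the classical jamming phenomenon [15]: the stepsize may tend to zero at a point that is not stationary. An obvious remedy is to let the steps reach the bisectors. The next two sections bound what any remedy within Definition 2.2 can achieve.

## 4. Construction of the instance

In the plane, the idea is as follows. Two heavy clients pull the iterates to the right. On the way, the iterates cross order $M^2$ bisectors, each of which reverses the sign of the vertical component of the gradient. After each reversal they sweep a thin strip containing order $M^2$ horizontal bisectors. In higher dimension, each coordinate drives the next one in the same way.

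Fix $n\ge2$, $K\ge0$, $\kappa\ge2$ and $M\ge32n\sqrt{K+1}$. Set $\lambda_r=r$ and

$$s=\Big\lfloor\frac{M}{16n\sqrt{K+1}}\Big\rfloor\ge2,\qquad L=10s^2,\qquad \mu=\lceil4s\sqrt{K+1}\,\rceil,$$

$$f_k=M^{2(n+1-k)},\qquad k=2,\dots,n+1.$$

We use scaled coordinates $z_k=x_k/\rho_k$, with scales $\rho_k$ chosen below, and work in the box

$$B=\{x:-2\le z_k\le L+2,\ k=1,\dots,n\}.$$

The unit vectors are denoted by $e_k$.

### 4.1. Blocks and combs

Each demand point has the form $R\sigma+o$, with a large *radius* $R$, a *type* $\sigma\in\{-1,1\}^n$ and an *offset* $o$. The points are grouped into a list of *blocks*. Points in a block have the same weight and radius.

A permutation is *regular* if it ranks the blocks in the order of the list. For regular $\beta$, define

$$\hat g(\beta)=-\sum_{r=1}^M r\,\omega_{\beta_r}\,\sigma(\beta_r),$$

where $\sigma(i)$ is the type of $a_i$. Up to a common factor, this vector will approximate $\nabla F_\beta$ on $B$.

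**Definition 4.1.** Let $\nu\in\{e_j,\ e_j+e_{j+1},\ e_j-e_{j+1}\}$ and $w>0$. Let $U,V\subset\mathbb R$ be finite sets with distinct sums $u+v$. Define types $\sigma,\sigma'$ by $\sigma=\nu$ and $\sigma'=-\nu$ on the support of $\nu$, with all other entries equal to 1. The *comb* with these data is the block of weight $w$ formed by

$$a_u=R\sigma+2u\rho_je_j\quad(u\in U),\qquad a'_v=R\sigma'+2v\rho_je_j\quad(v\in V).$$

We call $j$ its *leading index* and the numbers $t=u+v$ its *teeth*. Put $\eta_t(\beta)=1$ if $a'_v$ is ranked after $a_u$, and $\eta_t(\beta)=-1$ otherwise.

A comb has $|U|+|V|$ points and $|U||V|$ teeth. This is the source of the factor $M^2$ in each coordinate.

**Lemma 4.1.** *For regular $\beta$, a comb contributes $c+w\nu\sum_t\eta_t(\beta)$ to $\hat g(\beta)$. The vector $c$ depends only on $\nu$, $w$, $|U|$, $|V|$ and the number of points in earlier blocks.*

**Proof.** The rank of $a'_v$ is the number of points in earlier blocks, plus its position among the points $a'$, plus the number of points $a_u$ before it. The ranks of the $a'_v$ therefore sum to a constant plus $\frac12\sum_t\eta_t$. The sum of all ranks in the block is constant, so the ranks of the $a_u$ sum to a constant minus $\frac12\sum_t\eta_t$. Now use $\sigma-\sigma'=2\nu$. □

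### 4.2. The demand points

The blocks are listed in the following order.

1. *Padding.* One block, possibly empty, brings the total number of points to $M$. Its points have weight 1, type $(1,\dots,1)$ and offsets $e_1,2e_1,\dots$.

2. *Rulers.* For $k=1,\dots,n$, take a comb with $\nu=e_k$, weight 1 and
$$U=\Big\{-3+\frac{i}{K+1}:0\le i<\mu\Big\},\qquad V=\Big\{\frac{i\mu}{K+1}:0\le i<\mu\Big\}.$$
Since $\mu^2>(K+1)(L+6)$, its teeth include all multiples of $1/(K+1)$ in $[-3,L+3]$.

3. *Walls.* For $k=2,\dots,n$, take a comb with $\nu=e_k$, weight $f_k$, $U=\{0,L\}$ and $V=\{0\}$.

4. *Switches.* For $k=2,\dots,n$, take two combs of weight $f_k$, both with $V=\{10si:0\le i<s\}$. The first has $\nu=e_{k-1}+e_k$ and $U=\{10i+5:0\le i<s\}$. The second has $\nu=e_{k-1}-e_k$ and $U=\{10i+10:0\le i<s\}$. Their teeth alternate and together are $5,10,\dots,L$.

5. *Balancing points.* Let $b$ be the contribution of the padding to $\hat g$, which is constant, plus the vectors $c$ of all the combs. For $l=1,\dots,n-1$, let $\tau^l\in\{-1,1\}^{n-1}$ have exactly its first $l$ entries positive. These vectors form a basis, so we can write
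$$(b_2+f_2,\dots,b_n+f_n)=\sum_l y_l\tau^l.$$
For each $l$ and each sign, add a one-point block of type $(1,\pm\tau^l)$, offset 0 and weight $(1+\max\{\pm y_l,0\})/r$. Here $r$ is the rank of that point in a regular permutation.

6. *Heavy points.* Let $W_0$ be $M$ times the sum of the weights of all previous points, and put $f_1=\lceil100nW_0\rceil$. Add two one-point blocks with offset 0. The first, $a^-$, has type $(1,-1,\dots,-1)$ and weight $f_1/(2(M-1))$. The second, $a^+$, has type $(1,\dots,1)$ and weight $f_1/(2M)$.

Write $m=s\sqrt{K+1}\ge2$, so that $\mu\le4.5m$. The number of points in items 2–6 is

$$2n\mu+3(n-1)+4s(n-1)+2n\le n(13m+5)\le16nm\le M.$$

The padding is therefore well defined.

No weight depends on the scales or the radii, so we are free to choose these now. Put

$$H=16\kappa(L+3)f_1,\qquad \rho_k=2(K+1)H^{n-k}.$$

Let $D$ be $(L+2)\rho_1$ plus the largest $\ell_\infty$-norm of an offset. Let $W_1$ be $M$ times the sum of the weights of all the points. The first radius is $\lceil1000nD^2W_1\rceil$. If $w_i$ and $R_i$ are the weight and radius of the $i$th block, take for $R_{i+1}$ the least integer with

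$$R_{i+1}\ge2R_i,\qquad w_{i+1}R_{i+1}\ge\tfrac32w_iR_i. \tag{5}$$

In particular, if $R'$ is the radius of $a^-$, then $a^+$ has radius $2R'$.

The points are integral, the weights are rational, and nothing depends on $p$ or $\varepsilon$. There are $O(n)$ blocks, and the weights have $O(n\log M)$ bits. Hence every number in the instance has $O(n^2\log M+n\log\kappa)$ bits.

### 4.3. Properties of the instance

In a comb with $\nu=e_j$, the points $a_u$ and $a'_v$ differ only in coordinate $j$, where their midpoint is $(u+v)\rho_j$. Thus, for rulers and walls,

$$\operatorname{sign}\big(\varphi(x-a'_v)-\varphi(x-a_u)\big)=\operatorname{sign}(z_j-u-v)\qquad\text{for all }x\in\mathbb R^n. \tag{6}$$

The remaining estimates use the constant $\gamma=n^{1/p-1}$.

**Lemma 4.2.** *Let $x\in B\cap O_\beta$. Then:*

(i) *$\beta$ is regular.*

(ii) *In a comb with leading index $j$, $\eta_t(\beta)=\operatorname{sign}(z_j-t)$ whenever $|z_j-t|\ge1$.*

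(iii) *$\|\gamma^{-1}\nabla F_\beta(x)-\hat g(\beta)\|_\infty\le1$, and $C_{\beta j}(x)\le2C_{\beta l}(x)$ for all $j,l$.*

**Proof.** Every offset satisfies $\|x-o\|_\infty\le D$, so Lemma A.1 applies to every demand point.

The weighted distances in block $i$ lie between $0.9\,n^{1/p}w_iR_i$ and $1.2\,n^{1/p}w_iR_i$. Together with (5), this proves (i).

By Lemma A.1(iii), the difference $\varphi(x-a'_v)-\varphi(x-a_u)$ is within $12\gamma nD^2/R<\gamma$ of
$$2\gamma(\langle\nu,x\rangle-t\rho_j).$$
Moreover, $\langle\nu,x\rangle/\rho_j$ is within $(L+2)/H\le1/2$ of $z_j$. If $|z_j-t|\ge1$, the displayed quantity has the sign of $z_j-t$ and modulus at least $\gamma\rho_j\ge2\gamma$. This proves (ii).

Finally, Lemma A.1(ii) bounds the gradient error by $6DW_1/R_1\le1$. Lemma A.1(iv) compares $C_{\beta j}$ and $C_{\beta l}$ term by term. □

**Lemma 4.3.** *Let $x\in B$ and $g\in\partial F_\varepsilon(x)$, and put $G_k=g_k/(\gamma f_k)$. Then $|G_k|\le4$ for all $k$, and $G_1\le-1/2$. For $k\ge2$ and $0\le i<s^2$:*

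(i) *$G_k\le-1/2$ if $z_k<0$, and $G_k\ge1/2$ if $z_k>L$.*

(ii) *$G_k\le-1/2$ if $z_{k-1}\in(10i+1,10i+4)$ and $z_k<L$.*

(iii) *$G_k\ge1/2$ if $z_{k-1}\in(10i+6,10i+9)$ and $z_k>0$.*

**Proof.** By (2), it suffices to consider $g=\nabla F_\beta(x)$ with $x\in O_\beta$. The heavy points contribute exactly $-f_1e_1$ to $\hat g$. Hence $|G_1+1|\le(W_0+1)/f_1\le1/2$.

Let $k\ge2$. The balancing points make the constant part of $\hat g_k$ equal to $-f_k$. The $k$th ruler and the switches with leading index $k$ add a variable part of modulus at most
$$\mu^2+2s^2f_{k+1}\le M^2f_{k+1}/4=f_k/4.$$
The error in Lemma 4.2(iii) is at most $1\le f_k/4$. Lemma 4.1 therefore gives

$$|G_k-\chi-\psi|\le\tfrac12,\qquad \chi=-1+\sum_{i=0}^{s^2-1}(\eta_{10i+5}-\eta_{10i+10}). \tag{7}$$

Here the signs in $\chi$ belong to the switches with leading index $k-1$, and $\psi$ is the sum of the two signs of the $k$th wall.

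At most one tooth of these switches is at distance less than 1 from $z_{k-1}$. By Lemma 4.2(ii), the sequence $\eta_5,\eta_{10},\dots,\eta_L$ is then non-increasing. Its alternating sum is 0 or 2, so $\chi=\pm1$. The same lemma gives $\chi=-1$ in case (ii) and $\chi=1$ in case (iii).

By (6), $\psi=-2$ for $z_k<0$ and $\psi\le0$ for $z_k<L$. Likewise, $\psi=2$ for $z_k>L$ and $\psi\ge0$ for $z_k>0$. Substitution in (7) proves all the assertions. □

We call $x$ *nearly optimal* if $F_\varepsilon(x)\le(1+\frac1{3n})\min F_\varepsilon$.

**Lemma 4.4.** *Every nearly optimal point satisfies $z_1>L+2$.*

**Proof.** Put $A=\frac32f_1n^{1/p}R'$. If $z_1\le L+2$, then $x_1\le D$, and
$$|x_j-a^-_j|+|x_j-a^+_j|\ge3R'-2D\qquad\text{for every }j.$$
Keeping only the heavy points in $F_\beta$, for a regular $\beta$, we obtain

$$F_\varepsilon(x)\ge\frac{f_1}{2}\big(\|x-a^-\|_p+\|x-a^+\|_p\big)\ge\frac{f_1}2n^{1/p}(3R'-2D)\ge A\Big(1-\frac1{1000n}\Big).$$

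On the other hand,
$$F_\varepsilon(a^+)\le M\sum_i\omega_i\|a^+-a_i\|_p+W_1n^{1/p}.$$
Since $(1-3^{-p})/p\ge4/9$ on $[1,2]$, we have

$$\|a^+-a^-\|_p=3R'n^{1/p}\Big(1-\frac{1-3^{-p}}n\Big)^{1/p}\le3R'n^{1/p}\Big(1-\frac4{9n}\Big).$$

The points of items 1–5 have $\ell_\infty$-norm at most $R'$, so they contribute at most $3W_0R'n^{1/p}\le A/(50n)$. Using $M-1\ge31n$, we get

$$F_\varepsilon(a^+)\le A\Big[\Big(1+\frac1{31n}\Big)\Big(1-\frac4{9n}\Big)+\frac1{50n}+\frac1{1000n}\Big]\le A\Big(1-\frac{0.39}n\Big).$$

Therefore $F_\varepsilon(x)/F_\varepsilon(a^+)\ge(1-0.001/n)(1+0.39/n)>1+1/(3n)$. □

## 5. The lower bound and its sharpness

### 5.1. Behavior of the iterates

**Lemma 5.1.** *If $\operatorname{inv}(x,y)\le K$, then no half-open interval of length 1 contained in $[-3,L+3]$ lies strictly between $z_k(x)$ and $z_k(y)$. In particular, $|z_k(y)-z_k(x)|\le1$ when $x\in B$.*

**Proof.** Such an interval contains $K+1$ teeth of the $k$th ruler. By (6), each of them gives a different reversed pair. □

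Consider a $(K,\kappa)$-sequence with $x^0\in[-1,0]^n$ that reaches a nearly optimal point. By Lemma 4.4, there is a first index $Q$ with $z_1^Q\ge L$.

When $x^q\in B$, Lemma 4.2(iii) lets us rescale $P_q$ so that its entries $P_{qk}$ lie in $[1,\kappa]$. Absorbing this factor and $\gamma$ into $t_q$, we can write

$$z_k^{q+1}-z_k^q=-t_qP_{qk}v_kG_k^q+\frac{\xi_k^q}{\rho_k},\qquad v_k=\frac{f_k}{\rho_k},\qquad \sum_q\frac{|\xi^q_k|}{\rho_k}\le\frac12. \tag{8}$$

Since $1\le f_{k+1}\le f_k\le f_1$, the choice of $H$ gives

$$v_{k+1}/v_k=Hf_{k+1}/f_k\ge16\kappa(L+3),\qquad k<n. \tag{9}$$

**Lemma 5.2.** *The points $x^0,\dots,x^Q$ belong to $B$.*

**Proof.** Clearly $x^0\in B$. Let $q\le Q$ and suppose that all earlier iterates lie in $B$.

If $z_k^q<0$, let $r$ be the least index such that $z_k^r,\dots,z_k^q$ are all negative. Then $z_k^r\ge-1$, either because $r=0$ or by Lemma 5.1. By Lemma 4.3, the steps from $r$ to $q$ can decrease $z_k$ only through their error terms. Hence (8) gives $z_k^q\ge-3/2$.

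For $k\ge2$, the symmetric argument gives $z_k^q\le L+3/2$. Finally, $z_1^{q-1}<L$ implies $z_1^q<L+1$. □

We say that coordinate $k$ *sweeps* during an interval of indices $I\subset\{0,\dots,Q\}$ if $z_k^q$ takes both a value at most 0 and a value at least $L$ on $I$.

**Lemma 5.3.** *Suppose that coordinate $k$ sweeps during $I$, and let $0\le i<s^2$. There is a nonempty subinterval $I'\subset I$ on which $10i<z_k^q<10i+10$ and during which, if $k<n$, coordinate $k+1$ sweeps.*

**Proof.** We use an elementary observation. Suppose that consecutive terms of a sequence differ by at most 1, and that it takes a value at most $\alpha$ and a value at least $\alpha'>\alpha+1$. Then it has a run of consecutive terms in $(\alpha,\alpha')$ with one end at most $\alpha+1$ and the other at least $\alpha'-1$. Indeed, take a shortest run joining $(-\infty,\alpha]$ and $[\alpha',\infty)$, in either order, and delete its ends.

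By Lemmas 5.1 and 5.2, the observation applies to $z_k^q$. Let $I'$ be the run obtained for $(10i,10i+10)$, and assume $k<n$.

Apply the observation inside $I'$ to $(10i+1,10i+4)$. We obtain indices $q_1<q_2$ such that $z_k^q$ stays in this interval for $q_1\le q\le q_2$, and $|z_k^{q_2}-z_k^{q_1}|\ge1$. Put $T=\sum_{q_1\le q<q_2}t_q$. From (8) and $|G_k|\le4$,

$$1\le4\kappa v_kT+\tfrac12,\qquad\text{so}\qquad T\ge\frac1{8\kappa v_k}.$$

If $z_{k+1}^q<L$ throughout this run, then Lemma 4.3(ii), (8) and (9) give

$$z_{k+1}^{q_2}-z_{k+1}^{q_1}\ge\tfrac12v_{k+1}T-\tfrac12\ge L+\tfrac52.$$

This is impossible, because $z_{k+1}^{q_1}\ge-2$. Hence $z_{k+1}^q\ge L$ for some $q\in I'$.

The same argument for $(10i+6,10i+9)$, with Lemma 4.3(iii), shows that $z_{k+1}^q\le0$ for some $q\in I'$. □

**Theorem 5.1.** *Let $n\ge2$, $K\ge0$, $\kappa\ge2$ and $M\ge32n\sqrt{K+1}$ be integers. There is an instance with $M$ demand points in $\mathbb Z^n$, positive rational weights and $\lambda=(1,\dots,M)$, of encoding length polynomial in $M$ and $\log\kappa$, with the following property.*

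*For all $p\in[1,2]$ and $\varepsilon\in[0,1]$, every $(K,\kappa)$-sequence that starts in $[-1,0]^n$ and reaches a nearly optimal point first visits at least*

$$\Big\lfloor\frac{M}{16n\sqrt{K+1}}\Big\rfloor^{2n}$$

*ordered regions. In particular, it makes at least that many iterations.*

**Proof.** Take the instance of Section 4. Coordinate 1 sweeps during $\{0,\dots,Q\}$. Given $(i_1,\dots,i_n)\in\{0,\dots,s^2-1\}^n$, apply Lemma 5.3 successively for $k=1,\dots,n$. The resulting intervals are nested, so some iterate $x^q$ with $q\le Q$ satisfies

$$10i_k<z_k^q<10i_k+10,\qquad k=1,\dots,n.$$

Iterates obtained from different tuples are strictly separated, in some coordinate $z_k$, by a multiple of 10. This multiple is a tooth of the $k$th ruler, so by (6) the two iterates share no ordered region.

There are $s^{2n}$ tuples. By Lemmas 4.4 and 5.2, all these iterates precede the first nearly optimal one. □

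For $K=0$, the bound is $\lfloor M/32\rfloor^4$ in the plane, where nearly optimal means within a factor $7/6$. For $K=0$ and $M=32n$, it is $2^{M/16}$.

### 5.2. Sharpness

We first check that sequences reaching a nearly optimal point exist. Let $x(t)$ be the steepest descent curve, defined by $x(0)=0$ and $\dot x\in-\partial F_\varepsilon(x)$. By [16, Theorem 3.1], this curve exists, is Lipschitz, and has a right derivative in $-\partial F_\varepsilon(x(t))$ at every $t\ge0$.

**Proposition 5.1.** *In the instance of Theorem 5.1, some finite $(0,\kappa)$-sequence of points of the steepest descent curve joins the origin to a nearly optimal point. Consequently, the curve visits at least $s^{2n}$ ordered regions.*

**Proof.** For an optimal solution $x^*$, convexity gives
$$\frac{d}{dt}\,\frac12\|x(t)-x^*\|_2^2\le F_\varepsilon(x^*)-F_\varepsilon(x(t))\qquad\text{almost everywhere}.$$
Since $F_\varepsilon(x^*)>0$, integration shows that $x(T)$ is nearly optimal for some $T>0$.

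Let $J$ be the set of $t\in[0,T]$ with the following property: for every $\zeta>0$, a finite sequence on the curve leads from $x(0)$ to $x(t)$ by steps as in (3), with $K=0$, $P_q$ the identity, and total error less than $t/(2T)+\zeta$. Then $0\in J$. Put $t^*=\sup J$.

Strict inequalities persist near a point, so $\operatorname{inv}(x(t^*),y)=0$ for all $y$ near $x(t^*)$. For $t\in J$ close to $t^*$, a step with $t_q=0$ joins $x(t)$ to $x(t^*)$ with arbitrarily small error. Thus $t^*\in J$.

If $t^*<T$, a step along the right derivative reaches $x(t^*+h)$ with error $o(h)$. This puts $t^*+h$ in $J$ for small $h>0$, a contradiction. Hence $T\in J$. Take $\zeta=1/2$ and apply Theorem 5.1. □

**Corollary 5.1.** *Fix $n\ge2$, $\kappa\ge2$, $p\in[1,2]$ and $\varepsilon\in[0,1]$. Consider the least number of ordered regions that a $(0,\kappa)$-sequence must visit to reach a nearly optimal point. Its worst case, over instances with $M$ demand points and starting points from which this is possible, is $\Theta(M^{2n})$. The largest number of regions visited by a steepest descent curve is also $\Theta(M^{2n})$.*

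**Proof.** The lower bounds follow from Theorem 5.1 and Proposition 5.1.

For the upper bounds we use [17, Theorem 2.1]: if $N$ subsets of $\mathbb R^n$ are fibers of a fixed closed set definable in an o-minimal structure, their arrangement has $O(N^n)$ cells. The $M(M-1)$ sets $\{x:d_i(x)\le d_j(x)\}$ are such fibers in the real exponential field, which is o-minimal [18]. Points of one cell have the same ranking and so share an ordered region. Thus no sequence or curve visits more than $O(M^{2n})$ regions. □

The last result shows what remains of the bound when the directions are unrestricted.

**Proposition 5.2.** (i) *In the instance of Theorem 5.1, any sequence from the origin with $\operatorname{inv}(x^q,x^{q+1})\le K$ needs more than $10s^2$ steps to become nearly optimal.*

(ii) *For $p=2$ and any instance, every point can be joined to an optimal solution by at most $M(M-1)+1$ steps, each contained in one ordered region, along which $F_\varepsilon$ does not increase.*

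**Proof.** (i) While $z_1^q\le L+2$, Lemma 5.1 gives $z_1^{q+1}\le\max\{z_1^q,0\}+1$. Now use Lemma 4.4.

(ii) By convexity, $F_\varepsilon$ does not increase along the segment to an optimal solution. On this segment each $d_i^2-d_j^2$ is a polynomial of degree at most two. Subdivide the segment at the roots of those that do not vanish identically. □

Thus, in the Euclidean plane, steps confined to ordered regions must visit $\Theta(M^2)$ regions in the worst case if their directions are free, and $\Theta(M^4)$ if they follow Weiszfeld directions.

## 6. Concluding remarks

The scheme of [4] needs a different stepsize rule in order to converge. As long as the new rule keeps consecutive iterates in one ordered region, the worst-case number of regions visited is as large as it can be, up to a factor depending on the dimension. Allowing a fixed number of bisector crossings per step does not change the exponent. These conclusions concern the scheme as it is described in [4]; we have not examined the code used for the experiments there.

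Theorem 5.1 is a bound on a class of methods, and the problem itself remains tractable [7]. The theorem does not cover unrestricted line searches, non-diagonal scalings, or methods that optimize over a whole cell, such as those of [3,8]. We do not claim that its dependence on $K$ is optimal.

The construction uses widely different demand weights and $M$ distinct values of $\lambda$. It would be interesting to determine the worst case for the $k$-centrum problem, where the gradient jumps only when a client enters or leaves the set of the $k$ farthest ones.

## Appendix A

**Lemma A.1.** *Let $D\ge1$, $R\ge10D$, $\sigma\in\{-1,1\}^n$ and $\|y\|_\infty\le D$. Put $u=y-R\sigma$ and $h_j=(u_j^2+\varepsilon^2)^{1/2}$. Then $\varphi$ is differentiable at $u$, and for all $j,l$:*

(i) $n^{1/p}(R-D)\le\varphi(u)\le n^{1/p}(R+2D)$.

(ii) $|\gamma^{-1}\partial_j\varphi(u)+\sigma_j|\le6D/R$.

(iii) $|\varphi(u)-\varphi(R,\dots,R)+\gamma\langle\sigma,y\rangle|\le6\gamma nD^2/R$.

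(iv) $h_j^{p-2}\le2h_l^{p-2}$.

**Proof.** We have $0<R-D\le|u_j|\le h_j\le R+2D$. This gives differentiability and (i). With $\theta=(R-D)/(R+2D)\ge3/4$, it also gives $h_j/h_l\in[\theta,\theta^{-1}]$, and hence (iv).

Next,

$$-\sigma_j\gamma^{-1}\partial_j\varphi(u)=\Big(\frac{n^{1/p}h_j}{\varphi(u)}\Big)^{p-1}\frac{|u_j|}{h_j}\in[\theta^2,\theta^{-1}].$$

Both $1-\theta^2$ and $\theta^{-1}-1$ are at most $6D/R$, which proves (ii). Integrating (ii) along the segment from $-R\sigma$ to $u$ gives (iii). □
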